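# A DIRECT PROOF OF ROCKAFELLAR'S THEOREMS ON OPTIMAL ARCS IN PROBLEMS OF LAGRANGE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The three main theorems of Rockafellar's 1973 paper on problems of Lagrange are proved by a short direct argument, under their original hypotheses. They concern a measurable, lower semicontinuous, extended-real-valued Lagrangian which is convex in the velocity, admits an arc of finite cost, and has a Hamiltonian whose concave hull satisfies a boundedness condition. They give the existence of optimal arcs, together with lower semicontinuity and growth estimates for the minimum value. The conclusions hold on short intervals, and on all intervals under either of two further conditions.

The original proof depends on the duality theory of convex problems of Bolza. Here one compactness argument is applied both to bounded sequences of arcs and to unbounded sequences after rescaling. The growth estimates then follow from finite-dimensional convexity.

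## 1. Statement of the main theorems

Fix a function $L:[a,b]\times R^n\times R^n\to(-\infty,+\infty]$. An *arc* is an absolutely continuous function with values in $R^n$. Put

$$S=\{(t_0,t_1)\mid a\le t_0\le t_1\le b\},\qquad S_\epsilon=\{(t_0,t_1)\in S\mid t_1-t_0\le\epsilon\}.$$

The object of study is the minimum value function

$$F(t_0,t_1,c_0,c_1)=\inf\Big\{\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt\ \Big|\ x\text{ an arc},\ x(t_0)=c_0,\ x(t_1)=c_1\Big\}.\tag{1.1}$$

When $t_0=t_1$, this is $0$ for $c_0=c_1$ and $+\infty$ for $c_0\ne c_1$. In the latter case there are no competing arcs, and assertions of attainment are understood to be vacuous.

As in Rockafellar [7], two assumptions stand throughout.

(A1) For each $t$, the function $L(t,\cdot,\cdot)$ is lower semicontinuous and not identically $+\infty$. Also, $L$ is measurable for the product of the Lebesgue σ-algebra of $[a,b]$ and the Borel σ-algebra of $R^n\times R^n$.

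(A2) There are an arc $\bar x$ on $[a,b]$ and a summable function $\bar\ell$ with $L(t,\bar x(t),\dot{\bar x}(t))\le\bar\ell(t)$ a.e.

The Hamiltonian is

$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}.$$

Let $H_0$ be its least majorant that is concave and upper semicontinuous in $x$. For each $t$ choose $\xi(t)$ with $L(t,\xi(t),\cdot)\not\equiv+\infty$, and set

$$H_2(t,x,p)=\liminf_{\lambda\to+\infty}\frac{H_0(t,\xi(t)+\lambda x,p)}{\lambda},\qquad H_1(t,x,p)=\liminf_{\mu\to+\infty}\frac{H_2(t,x,\mu p)}{\mu}.\tag{1.2}$$

A function $G(t,x,p)$ satisfies the *boundedness condition* if

$$G(t,x,p)\le\phi(t,r,p)\quad\text{whenever }|x|\le r,$$

for some real-valued $\phi$ that is summable in $t$ for each $(r,p)$.

A function $f$ on $R^n\times R^n$ satisfies the *growth condition* $(G_r)$, where $0<r\le+\infty$, if

$$f(c_0,c_1)\ge\max\big\{\gamma(|c_1-A_0c_0|-a_0\cdot c_0)+b_0\cdot c_0,\ \ \gamma(|c_0-A_1c_1|-a_1\cdot c_1)+b_1\cdot c_1\big\}$$

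for some nonsingular matrices $A_0,A_1$, vectors $a_0,a_1,b_0,b_1$, and function $\gamma:R\to(-\infty,+\infty]$. Here $\gamma$ must be convex, nondecreasing and bounded below, with $\liminf_{\lambda\to+\infty}\gamma(\lambda)/\lambda\ge r$.

The following are Theorems 1, 2 and 3 of [7].

**Theorem 1.** *Let $L$ be convex in $v$, let $H_0$ satisfy the boundedness condition, and let $0<r<+\infty$. Then for some $\epsilon>0$:*

(a) *the infimum (1.1) is attained at every point of $S_\epsilon\times R^n\times R^n$;*

(b) *the restriction of $F$ to $S_\epsilon\times R^n\times R^n$ is lower semicontinuous;*

(c) *$(G_r)$ holds for $F(t_0,t_1,\cdot,\cdot)$ whenever $(t_0,t_1)\in S_\epsilon$.*

**Theorem 2.** *Let $L$ be convex in $v$, and let both $H_0$ and $H_1$ satisfy the boundedness condition. Then:*

(a) *the infimum (1.1) is attained at every point of $S\times R^n\times R^n$;*

(b) *$F$ is lower semicontinuous on $S\times R^n\times R^n$;*

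(c) *$(G_\infty)$ holds for $F(t_0,t_1,\cdot,\cdot)$ whenever $(t_0,t_1)\in S$.*

**Theorem 3.** *Let $L$ be convex in $v$, let $H_0$ satisfy the boundedness condition, and let there be an arc $p$ on $[a,b]$ with*

$$\sup_x\{H(t,x,p(t))+\dot p(t)\cdot x\}<+\infty\quad\text{a.e.}\tag{1.3}$$

*Then* (a) *and* (b) *of Theorem 2 hold, and*

(c) *$F(t_0,t_1,\cdot,\cdot)$ has an affine minorant whenever $(t_0,t_1)\in S$.*

The only earlier proof known to us is that of [7]. It passes to a convexified Lagrangian and its dual, and takes its compactness theorem and several other results from the duality theory of [6]. It also uses measurable multifunctions, adjoint differential equations, and a reformulation in $R^{n+2}$ to handle variable intervals. None of these is needed below, and no result of [6] or [7] is assumed.

The idea is to divide an unbounded sequence of arcs by their sup norms. The argument that gives lower semicontinuity then also gives a limit arc $z$ of norm one. Under the hypotheses of Theorem 2 or 3, this arc satisfies $|\dot z|\le\kappa(t)|z|$ with $\kappa$ summable, so it cannot be small at an endpoint. This yields the necessary a priori bounds. Theorem 1 requires only one integration, which also gives an explicit $\epsilon$.

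Several ingredients are borrowed. Normalizing an unbounded sequence and passing to a recession function is the usual method for noncoercive problems; see Baiocchi, Buttazzo, Gastaldi and Tomarelli [1]. The combination of Mazur's and Fatou's lemmas is familiar from lower closure theory, as in Berkovitz [2] and Cesari [3]. Existence theorems under explicit bounds on $H$ that are linear in $|x|$ are due to Olech [4] and Rockafellar [8]. From [7] we take the idea of comparing $F$ with a convex minorant built from $H_0$, the argument for Lemma 2(a), and the construction of $\gamma$ at the end of Lemma 4. What we add is the rescaling argument in this setting, and the derivation of the growth conditions, including nonsingularity of the matrices, from norm estimates alone.

## 2. Preliminary lemmas

From now on, $L$ is convex in $v$ and $H_0$ satisfies the boundedness condition with bound $\phi$. We write $\|x\|=\max_t|x(t)|$. Integrals without limits are over $[a,b]$.

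We use the Dunford–Pettis theorem (a bounded, uniformly integrable sequence in $L^1$ has a weakly convergent subsequence), Mazur's lemma (a weak limit is a norm limit of convex combinations), and Fatou's lemma. Gronwall's inequality is used in the form

$$|\dot z|\le\kappa|z|\ \text{ a.e.}\quad\Longrightarrow\quad\|z\|\le e^{\int\kappa}\,|z(\tau)|\ \text{ for every }\tau.\tag{2.1}$$

We also need four textbook facts about convexity in finite dimensions. Convex functions here take values in $(-\infty,+\infty]$, and *proper* means not identically $+\infty$.

(i) A convex function has an affine minorant. If lower semicontinuous, it equals its biconjugate [5, §12].

(ii) A convex function is continuous on the relative interior (ri) of its effective domain [5, Theorem 10.1].

(iii) Let $D$ be nonempty and convex, and let $Q$ be the recession cone of its closure. Then $Q$ is a closed convex cone, it contains every limit of $d_k/s_k$ with $d_k\in D$ and $s_k\to+\infty$, and $\operatorname{ri}D+Q\subset\operatorname{ri}D$ [5, §8].

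(iv) If $g$ is convex and $g(c_0,c_1)\ge-K|c_0|$ everywhere, with $K\ge0$, then $g(c_0,c_1)\ge w\cdot c_0$ everywhere for some $w$ with $|w|\le K$. (Separate the open cone $\{(c_0,\alpha)\mid\alpha<-K|c_0|\}$ from the projection of the epigraph of $g$.)

For $s\ge0$ let $P_s=\{\pm nse_1,\dots,\pm nse_n\}$, where the $e_j$ are the coordinate vectors. Then $s|v|\le\max_{p\in P_s}p\cdot v$. Define the nonnegative summable function

$$\beta_s(t)=\max_{p\in P_s}\big\{|\phi(t,\|\bar x\|+1,p)|+|p\cdot\dot{\bar x}(t)-\bar\ell(t)|\big\}.$$

In the next two lemmas, $t$ is any point at which the inequality in (A2) holds.

**Lemma 1.** *For all $s\ge0$, $p\in P_s$ and $x,v\in R^n$,*

$$H_0(t,x,p)\le\beta_s(t)(1+|x|),\tag{2.2}$$

$$s|v|\le L(t,x,v)+\beta_s(t)(1+|x|).\tag{2.3}$$

*Proof.* Let $\theta=1/(1+|x|)$. The point $\theta x+(1-\theta)\bar x(t)$ has norm at most $\|\bar x\|+1$, so concavity gives

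$$\theta H_0(t,x,p)+(1-\theta)H_0(t,\bar x(t),p)\le\phi(t,\|\bar x\|+1,p).$$

Since $H_0(t,\bar x(t),p)\ge p\cdot\dot{\bar x}(t)-\bar\ell(t)$, this proves (2.2). For (2.3), maximize $p\cdot v-L(t,x,v)\le H_0(t,x,p)$ over $p\in P_s$. ∎

Along any arc, $L(t,x(t),\dot x(t))$ is measurable by (A1) and has a summable minorant by (2.3) with $s=0$. Thus the integrals in (1.1) are well defined and never $-\infty$.

**Lemma 2.** *Let $p\in R^n$.*

(a) *If $x_k\to x$, then $\limsup H(t,x_k,p)\le H(t,x,p)$.*

(b) *If $\rho_k\to+\infty$ and $x_k/\rho_k\to z$, then $\limsup H_0(t,x_k,p)/\rho_k\le H_2(t,z,p)$.*

*Proof.* (a) Let $\alpha<\limsup H(t,x_k,p)$ be real. Along a subsequence there are $v_k$ with $L(t,x_k,v_k)\le p\cdot v_k-\alpha$. They are bounded, by (2.3) with $s=|p|+1$. A cluster point $v$ satisfies $L(t,x,v)\le p\cdot v-\alpha$ by (A1). Hence $H(t,x,p)\ge\alpha$.

(b) Put $h=H_0(t,\cdot,p)$ and $\xi=\xi(t)$, so that $h(\xi)$ is finite. For fixed $\lambda>0$ and large $k$, concavity gives

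$$h\big((1-\lambda/\rho_k)\xi+\lambda x_k/\rho_k\big)\ge(1-\lambda/\rho_k)h(\xi)+\lambda h(x_k)/\rho_k.$$

By upper semicontinuity, $h(\xi+\lambda z)\ge h(\xi)+\lambda\limsup h(x_k)/\rho_k$. Divide by $\lambda$ and let $\lambda\to+\infty$. ∎

The remaining two lemmas turn norm estimates into growth conditions.

**Lemma 3.** *Let $0<r<+\infty$ and $\sigma=n(r+1)$. A convex function $f$ satisfies $(G_r)$ if*

$$f(c_0,c_1)\ge\sigma|c_1-c_0|-\min\{|c_0|,|c_1|\}-1\quad\text{for all }c_0,c_1.$$

*Proof.* By (iv), there are vectors $w_j^\pm$ of norm at most $1$ such that

$$f(c_0,c_1)\ge\pm\sigma e_j\cdot(c_1-c_0)+w_j^\pm\cdot c_0-1.$$

Put $d_j=(w_j^+-w_j^-)/(2\sigma)$. Taking the larger of the two right sides, we get

$$f(c_0,c_1)\ge\sigma\,|e_j\cdot(c_1-c_0)+d_j\cdot c_0|+\tfrac12(w_j^++w_j^-)\cdot c_0-1.$$

Let $M$ be the matrix with rows $d_j$. Its norm is at most $\sqrt n/\sigma<1$, so $A_0=I-M$ is nonsingular. Averaging over $j$ gives

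$$f(c_0,c_1)\ge r|c_1-A_0c_0|+b_0\cdot c_0-1$$

for some $b_0$. The same argument applies with $c_0$ and $c_1$ interchanged. Take $a_0=a_1=0$ and $\gamma(\lambda)=r\max\{\lambda,0\}-1$. ∎

**Lemma 4.** *A proper convex function $f$ satisfies $(G_\infty)$ if there are constants $K\ge0$ and $\alpha_1,\alpha_2,\dots$ such that*

$$f(c_0,c_1)\ge s\big(|c_{1-i}|-K|c_i|-\alpha_s\big)\quad\text{for }i=0,1,\ \ s=1,2,\dots\ \text{ and all }c_0,c_1.$$

*Proof.* Let $D\subset R^n\times R^n$ be the effective domain of the conjugate $f^*$, and let $Q$ be as in (iii). Given a unit vector $u$, fact (iv) provides vectors $w_s$ with $|w_s|\le K$ and

$$f(c_0,c_1)\ge s(w_s\cdot c_0+u\cdot c_1-\alpha_s).$$

Hence $s(w_s,u)\in D$, and $(w,u)\in Q$ for any cluster point $w$ of the $w_s$. So $Q$ projects onto the second factor $R^n$, and by symmetry onto the first.

In the subspace $V=Q-Q$, the kernels of the two projections therefore both have codimension $n$. Two subspaces of equal codimension have a common complement, and on this complement both projections are bijective. Thus there is a nonsingular matrix $A_0$ with

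$$(-A_0^Tu,u)\in V\quad\text{for all }u\in R^n.$$

Both $\operatorname{ri}D$ and $\operatorname{ri}Q$ are stable under addition of elements of $Q$, by (iii). Since such elements can have any second component, there are points $(b_0,0)\in\operatorname{ri}D$ and $(-a_0,0)\in\operatorname{ri}Q$. As $Q$ is a cone with affine hull $V$, we may multiply $a_0$ by a large positive number to arrange that

$$(-a_0-A_0^Tu,\,u)\in Q\quad\text{for }|u|\le1.$$

For each $\mu\ge0$, the points $(b_0,0)+\mu(-a_0-A_0^Tu,u)$ with $|u|\le1$ now form a compact subset of $\operatorname{ri}D$. By (ii), $f^*$ has a finite upper bound $g(\mu)$ there. Apply $f(c)\ge q\cdot c-f^*(q)$ at these points $q$ and maximize over $u$:

$$f(c_0,c_1)\ge b_0\cdot c_0+\mu\big(|c_1-A_0c_0|-a_0\cdot c_0\big)-g(\mu).$$

The same holds with the indices $0$ and $1$ interchanged, and we may use the larger of the two functions $g$ in both inequalities. Set

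$$\gamma(\lambda)=\sup_{\mu\ge0}\{\mu\lambda-g(\mu)\}.$$

This function is convex, nondecreasing and at least $-g(0)$. Also $\gamma(\lambda)/\lambda\to+\infty$, because $g$ is finite. ∎

## 3. Compactness, and the proofs of the main theorems

A *pair* $(x,\ell)$ on $[t_0,t_1]$ consists of an arc $x$ and a summable real function $\ell$ on that interval. We extend $x$ to $[a,b]$ by its endpoint values, and $\ell$ by zero. The pair is a *relaxed arc* if, for almost every $t\in[t_0,t_1]$,

$$p\cdot\dot x(t)-\ell(t)\le H_0(t,x(t),p)\quad\text{for all }p\in R^n.\tag{3.1}$$

Every arc of finite cost becomes a relaxed arc on taking $\ell(t)=L(t,x(t),\dot x(t))$. Since $H_0$ is concave in $x$, the relaxed arcs on a given interval form a convex set. By (2.2), each of them satisfies

$$s|\dot x|\le\ell+\beta_s(1+|x|)\quad\text{a.e. on }[a,b],\ \text{ for each }s\ge0.\tag{3.2}$$

**Theorem 4.** *Let $(x_k,\ell_k)$ be relaxed arcs on intervals $[t_0^k,t_1^k]$. Let $\rho_k\ge1$ be numbers such that $\|x_k\|/\rho_k$ and $\int\ell_k/\rho_k$ are bounded above. Then there is a pair $(z,\ell)$ on an interval $[t_0,t_1]$ such that, along a subsequence,*

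$$t_i^k\to t_i,\qquad x_k/\rho_k\to z\ \text{uniformly},\qquad\dot x_k/\rho_k\to\dot z\ \text{weakly in }L^1,\qquad\int\ell\le\lim\int\ell_k/\rho_k.$$

*Moreover, the following hold for almost every $t\in[t_0,t_1]$.*

(a) *If $\rho_k=1$ and $\ell_k=L(\cdot,x_k,\dot x_k)$ on $[t_0^k,t_1^k]$ for all $k$, then $L(t,z(t),\dot z(t))\le\ell(t)$.*

(b) *If $\rho_k\to+\infty$, then*

$$p\cdot\dot z(t)-\ell(t)\le H_2(t,z(t),p)\quad\text{for all }p\in R^n.\tag{3.3}$$

*Proof.* Put $z_k=x_k/\rho_k$ and $m_k=\ell_k/\rho_k$. Let $N$ be an upper bound for $1+\|z_k\|$ and $\int m_k$. By (3.2),

$$s|\dot z_k|\le m_k+N\beta_s,\qquad\text{and in particular}\quad m_k+N\beta_0\ge0.$$

Hence, for every measurable set $J$ and every $s>0$,

$$\int_J|\dot z_k|\le\frac Ns\Big(1+\int\beta_0+\int_J\beta_s\Big).$$

Taking first $s$ large and then $J$ of small measure shows that the $\dot z_k$ are uniformly integrable. Pass to a subsequence along which $\dot z_k$ converges weakly and $z_k(a)$, $t_0^k$, $t_1^k$ and $\int m_k$ converge. The $z_k$ are equicontinuous and converge pointwise, hence uniformly, to an arc $z$. This arc is constant on each side of the limit interval $[t_0,t_1]$, and $\dot z$ is the weak limit of $\dot z_k$.

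By Mazur's lemma there are finite convex combinations $\sum_{k\ge j}\lambda_{jk}\dot z_k$ within $2^{-j}$ of $\dot z$ in $L^1$. They converge to $\dot z$ a.e. Define

$$\ell=\liminf_{j\to\infty}\sum_{k\ge j}\lambda_{jk}m_k.$$

This function vanishes outside $[t_0,t_1]$ and is at least $-N\beta_0$. By Fatou's lemma it is summable, with $\int\ell\le\lim\int m_k$. At almost every $t$ we have, for all $p$,

$$p\cdot\dot z-\ell=\limsup_j\sum_{k\ge j}\lambda_{jk}(p\cdot\dot z_k-m_k)\le\limsup_k\,(p\cdot\dot z_k-m_k).\tag{3.4}$$

Each $t\in(t_0,t_1)$ lies in $[t_0^k,t_1^k]$ for large $k$. In case (a), the right side of (3.4) is therefore at most $H(t,z(t),p)$, by Lemma 2(a). Thus (i) gives

$$\ell(t)\ge\sup_p\{p\cdot\dot z(t)-H(t,z(t),p)\}=L(t,z(t),\dot z(t)).$$

In case (b), the right side of (3.4) is at most $H_2(t,z(t),p)$, by (3.1) and Lemma 2(b). ∎

For a fixed interval $[t_0,t_1]$, define

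$$f(c_0,c_1)=\inf\Big\{\int\ell\ \Big|\ (x,\ell)\text{ a relaxed arc on }[t_0,t_1],\ x(t_0)=c_0,\ x(t_1)=c_1\Big\}.$$

Then $f$ has a convex epigraph, $f\le F(t_0,t_1,\cdot,\cdot)$, and $f\not\equiv+\infty$ by (A2). It is enough to prove the conclusions (c) for $f$.

**Corollary.** *Let $T$ be $S$ or $S_\epsilon$, and suppose that*

(B) *for each real $\alpha$, the norm $\|x\|$ is bounded over all relaxed arcs with $(t_0,t_1)\in T$ and $\max\{|x(t_0)|,|x(t_1)|,\int\ell\}\le\alpha$.*

*Then on $T\times R^n\times R^n$ the infimum (1.1) is attained and $F$ is lower semicontinuous. For each $(t_0,t_1)\in T$, the function $f$ is convex, proper, and nowhere $-\infty$.*

*Proof.* Let $(t_0^k,t_1^k,c_0^k,c_1^k)$ converge in $T\times R^n\times R^n$, and let the corresponding values of $F$ tend to $\alpha<+\infty$. Choose arcs with these data whose costs are finite and tend to $\alpha$. They are uniformly bounded by (B). Theorem 4(a) then gives an arc with the limiting data and cost at most $\alpha$.

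This proves lower semicontinuity. Applied to a constant sequence, it proves attainment where $F<+\infty$. Where $F=+\infty$, every competing arc is optimal.

Finally, (3.2) gives $\int\ell\ge-(1+\|x\|)\int\beta_0$. By (B), the right side is bounded below over the relaxed arcs with given endpoints and $\int\ell\le0$. Hence $f>-\infty$. ∎

**Proof of Theorem 3.** By the Corollary and (i), we need only verify (B) for $T=S$. If it fails, there are relaxed arcs with bounded endpoints, with $\int\ell_k$ bounded above, and with $\rho_k=\|x_k\|\to+\infty$. Theorem 4(b) gives a pair $(z,\ell)$ satisfying (3.3) and

$$\|z\|=1,\qquad z(t_0)=z(t_1)=0,\qquad\int\ell\le0.\tag{3.5}$$

An affine majorant of $H(t,\cdot,p)$ also majorizes $H_0(t,\cdot,p)$. By (1.2), therefore,

$$\sup_x\{H(t,x,p)+w\cdot x\}<+\infty\quad\Longrightarrow\quad H_2(t,x,p)\le-w\cdot x\ \text{ for all }x.\tag{3.6}$$

For the arc $p$ in (1.3), we obtain from (3.3) that

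$$\ell\ge p\cdot\dot z+\dot p\cdot z\quad\text{a.e. on }[t_0,t_1].\tag{3.7}$$

The right side is the derivative of $p\cdot z$, so its integral over $[t_0,t_1]$ is zero. Since $\int\ell\le0$, equality holds a.e. in (3.7).

By (2.2), $H_2(t,x,q)\le\beta_s(t)|x|$ for $q\in P_s$. So (3.3) also gives $s|\dot z|\le\ell+\beta_s|z|$. Take $s=\|p\|+1$ and substitute the value of $\ell$ to get

$$|\dot z|\le(|\dot p|+\beta_s)|z|.$$

Now (2.1) forces $z=0$, contrary to $\|z\|=1$. ∎

**Proof of Theorem 2.** By (1.2), $H_1$ is positively homogeneous in $x$ and vanishes at $x=0$. Its boundedness condition therefore provides a summable $\kappa\ge0$ with $H_1(t,x,p)\le\kappa(t)|x|$ for $p\in P_1$.

Suppose that $(z,\ell)$ satisfies (3.3). Replace $p$ there by $\mu p$, divide by $\mu$, and let $\mu\to+\infty$. The result is $p\cdot\dot z\le H_1(t,z,p)$, and maximizing over $p\in P_1$ gives

$$|\dot z|\le\kappa|z|\quad\text{a.e.}\tag{3.8}$$

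Put $\delta=\int\beta_0$ and $K=(2+\delta)e^{\int\kappa}$. We claim that for each $s\ge1$ there is a constant $\alpha_s$ such that every relaxed arc, on any interval, satisfies

$$\|x\|\le K|x(t_i)|+\frac1s\int\ell+\alpha_s\qquad(i=0,1).\tag{3.9}$$

Otherwise, for some fixed $s$ and $i$, there are relaxed arcs with

$$\rho_k:=\|x_k\|>K|x_k(t_i^k)|+\frac1s\int\ell_k+k.$$

Then $\int\ell_k\le s\rho_k$. Also $\int\ell_k\ge-\delta(1+\rho_k)$ by (3.2), so that

$$(1+\delta)\rho_k+\delta>K|x_k(t_i^k)|+k.$$

In particular $\rho_k\to+\infty$. The arc $z$ supplied by Theorem 4(b) has $\|z\|=1$ and $K|z(t_i)|\le1+\delta$. But (3.8) and (2.1) then give

$$1=\|z\|\le e^{\int\kappa}|z(t_i)|\le\frac{1+\delta}{2+\delta},$$

a contradiction. This proves (3.9).

Inequality (3.9) implies (B) for $T=S$, and hence (a) and (b). It also shows that $f(c_0,c_1)\ge s(|c_{1-i}|-K|c_i|-\alpha_s)$. Lemma 4 gives (c). ∎

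**Proof of Theorem 1.** Let $\sigma=n(r+1)$. Choose $\epsilon>0$ so that

$$\int_{t_0}^{t_1}\beta_{\sigma+1}(t)\,dt\le1\quad\text{whenever }(t_0,t_1)\in S_\epsilon.$$

Let $(x,\ell)$ be a relaxed arc on such an interval, with endpoints $c_0,c_1$. Integrate (3.2) over $[t_0,t_1]$ with $s=\sigma+1$, and use $\|x\|\le\min\{|c_0|,|c_1|\}+\int|\dot x|$. This gives

$$\int\ell\ge\sigma\int|\dot x|-\min\{|c_0|,|c_1|\}-1.$$

Thus (B) holds for $T=S_\epsilon$, which proves (a) and (b). Since $\int|\dot x|\ge|c_1-c_0|$, Lemma 3 applies to $f$ and gives (c). ∎

## 4. Application to problems of Bolza

The compactness assertion of [7, Theorem 5] is the tool on which the original proofs rest. We have not needed it, but it follows from the same argument.

Let $\psi:R^n\times R^n\to(-\infty,+\infty]$ be lower semicontinuous. Define the convex sets

$$E(t)=\operatorname{cl}\Big\{(p,w)\ \Big|\ \sup_x\,[H(t,x,p)+w\cdot x]<+\infty\Big\},$$

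$$C_1=\Big\{(d_0,d_1)\ \Big|\ \sup_{c_0,c_1}\,[c_0\cdot d_0-c_1\cdot d_1-\psi(c_0,c_1)]<+\infty\Big\},$$

$$C_2=\{(p(a),p(b))\mid p\text{ an arc on }[a,b],\ (p(t),\dot p(t))\in E(t)\text{ a.e.}\}.$$

The arcs on $[a,b]$ form a Banach space under the norm $|x(a)|+\int|\dot x|$.

**Theorem 5.** *Let $L$ be convex in $v$, and let $H_0$ satisfy the boundedness condition. Suppose that $\operatorname{ri}C_1$ meets $\operatorname{ri}C_2$ and that $C_1\cup C_2$ has affine hull $R^n\times R^n$. Then for each real $\alpha$, the arcs with*

$$\int L(t,x(t),\dot x(t))\,dt+\psi(x(a),x(b))\le\alpha$$

*form a weakly compact set.*

*Proof.* Take a sequence $x_k$ in this set, and put $\ell_k=L(\cdot,x_k,\dot x_k)$. If $\|x_k\|$ is bounded, then $\psi(x_k(a),x_k(b))$ is bounded below. Theorem 4(a) and the lower semicontinuity of $\psi$ then give a subsequence converging weakly to a member of the set. By the Eberlein–Šmulian theorem, it remains only to exclude $\rho_k=\|x_k\|\to+\infty$.

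For each $(d_0,d_1)\in C_1$ we have

$$\int\ell_k\le x_k(b)\cdot d_1-x_k(a)\cdot d_0+\text{const}.$$

So Theorem 4(b) applies and gives $(z,\ell)$ with $\|z\|=1$. The linear function $\Lambda(d_0,d_1)=z(b)\cdot d_1-z(a)\cdot d_0$ is at least $\int\ell$ on $C_1$.

By (3.3), (3.6) and passage to the closure, (3.7) holds for every arc $p$ in the definition of $C_2$. Hence $\Lambda\le\int\ell$ on $C_2$.

At a common relative interior point, $\Lambda$ attains both its minimum over $C_1$ and its maximum over $C_2$. It is therefore equal to $\int\ell$ on both sets, and hence on their affine hull $R^n\times R^n$. This forces $\Lambda=0$ and $\int\ell=0$. Thus (3.5) and (3.7) hold on $[a,b]$, and the proof of Theorem 3 shows that they are incompatible with (3.3). ∎

## REFERENCES

1. C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli, *General existence theorems for unilateral problems in continuum mechanics*, Arch. Rational Mech. Anal. 100 (1988), 149–189.

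2. L. D. Berkovitz, *Lower semicontinuity of integral functionals*, Trans. Amer. Math. Soc. 192 (1974), 51–57.

3. L. Cesari, *Closure theorems for orientor fields and weak convergence*, Arch. Rational Mech. Anal. 55 (1974), 332–356.

4. C. Olech, *Existence theorems for optimal problems with vector-valued cost function*, Trans. Amer. Math. Soc. 136 (1969), 159–180.

5. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N. J., 1970.

6. ———, *Existence and duality theorems for convex problems of Bolza*, Trans. Amer. Math. Soc. 159 (1971), 1–40.

7. ———, *Optimal arcs and the minimum value function in problems of Lagrange*, Trans. Amer. Math. Soc. 180 (1973), 53–83.

8. ———, *Existence theorems for general control problems of Bolza and Lagrange*, Advances in Math. 15 (1975), 312–333.
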